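\documentclass{article}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\pto}{\overset{P}{\to}}
\newcommand{\agg}{\operatorname{agg}}

\title{Gaussian Differentially Private Bootstrap\\ without Sensitivity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Resampling is popular because it only requires evaluating an estimator on parts of the data. Under Differential Privacy this generality is largely lost. The private $m$ out of $n$ bootstrap of Dette and Graw needs an estimator with sensitivity of order $1/n$, and its privacy guarantee is asymptotic. Later methods need a bound on the global or smooth sensitivity, or an accurate private version of the estimator.

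In this paper we construct a subsampling bootstrap that satisfies Gaussian Differential Privacy exactly, for every estimator and every sample size. First, it is consistent as soon as the non-private estimator has a limit distribution. For a fixed privacy budget its confidence intervals shrink at the non-private rate, with no logarithmic loss. Second, for estimators that are asymptotically unaffected by dropping a vanishing fraction of the sample, we give a necessary and sufficient condition for the existence of a first order equivalent private estimator. Our black-box procedure provides one whenever any private mechanism does, even a mechanism that knows the distribution of the data. Third, we prove that the slowly growing tuning parameter in the second result cannot be avoided.
\end{abstract}

\section{Introduction}

Statistics computed from personal records can disclose those records. {\it Differential Privacy} (DP), due to \citet{dwork2006}, limits this risk by randomizing what is published, and {\it Gaussian Differential Privacy} \citep[GDP,][]{dong2022} expresses the protection in terms of a testing problem. A private point estimate is of limited use without a measure of its uncertainty, and this has led to several private versions of the non-parametric bootstrap.

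\citet{wang2025} add noise to each replication of the $n$ out of $n$ bootstrap. \citet{dette2025} reduce this noise by drawing only $m$ out of $n$ observations, assuming that the estimator has sensitivity $O(1/n)$. \citet{pandey2026} perturb the final quantile instead of the replications and obtain non-asymptotic guarantees when a small global or smooth sensitivity bound is available. \citet{chen2026} treat M-estimators with convex losses under a Lipschitz condition. The procedures of \citet{chadha2024} and \citet{shoham2025} take as input a private estimator that is asymptotically equivalent to the non-private one, and the latter authors allow general rates and limit distributions. In each case the estimator has to be analyzed or privatized before resampling can start.

A second line of work treats the estimator as a black box. Sample-and-aggregate \citep{nissim2007} combines estimates from disjoint blocks. \citet{smith2011} shows that it preserves a normal limit under conditions on the bias and the third moment. For general limits, a diverging number of equal blocks can slow down the rate of convergence, since the errors of the blocks need not average out. The mechanisms of \citet{linder2025} and \citet{steinke2025} use large overlapping subsamples, and their accuracy guarantees depend on the worst of these subsamples.

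{\bf Our contribution:} We remove the sensitivity assumption from the consistency theorem of \citet{dette2025} and replace their asymptotic privacy guarantee by an exact one (Theorems \ref{thm:privacy} and \ref{thm:consistency}). We only assume that $n^a(\hat\theta_n-\theta_0)$ converges in distribution for a known $a>0$. For privacy parameter $\mu\le1$, the confidence intervals have asymptotically exact coverage and length $O_P((n\mu)^{-a})$. This order cannot be improved in general.

For fixed $\mu$ these intervals can be longer than the non-private ones by a constant factor, so we also ask when a private estimator can agree with $\hat\theta_n$ to first order. Under a continuity condition in the sample size, this is possible if and only if $\hat\theta_n$ is asymptotically equivalent to some statistic with sensitivity $o(n^{-a})$ (Theorem \ref{thm:equivalence}). That statistic may depend on the unknown distribution, and our algorithm never uses it. Hence, under this condition, the private estimator that \citet{chadha2024} and \citet{shoham2025} take as given can be built from evaluations of $\hat\theta$ whenever it exists. The result covers all asymptotically linear estimators, degenerate U-statistics with unbounded kernels, and cube root estimators. It involves a tuning parameter that has to grow slowly enough, and no black-box procedure avoids such a dependence on the problem (Theorem \ref{thm:lower}). Our accuracy results are asymptotic, and we make no claim about small samples.

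{\bf Structure of the paper:} Section \ref{sec:background} recalls GDP and the private $m$ out of $n$ bootstrap. Section \ref{sec:main} contains the new procedure and its guarantees. Examples follow in Section \ref{sec:examples}, and the proofs are collected in the appendix.

\section{Background}\label{sec:background}

\subsection{Gaussian Differential Privacy}

Datasets $x,x'\in\mathcal X^n$ are neighbors if they differ in one entry. The sensitivity $\Delta(f)$ of a statistic $f:\mathcal X^n\to\R$ is the supremum of $|f(x)-f(x')|$ over all neighbors. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

\begin{defi}
A randomized mechanism $M$ is $\mu$-GDP if, for all neighbors $x,x'$ and all events $E$,
\[
P(M(x)\in E)\le\Phi\big(\Phi^{-1}(P(M(x')\in E))+\mu\big).
\]
It is $(\epsilon,\delta)$-DP if the left side is always at most $e^\epsilon P(M(x')\in E)+\delta$.
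\end{defi}

Equivalently, $M$ is $\mu$-GDP if every level $\alpha$ test between $M(x)$ and $M(x')$ has type II error at least $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

\begin{thm}[\citealp{dong2022}]\label{thm:gdp}
~
\begin{enumerate}
\item If $Z\sim N(0,1)$ and $\sigma\ge\Delta(f)/\mu$, then $f(x)+\sigma Z$ is $\mu$-GDP.
\item Post-processing preserves $\mu$-GDP.
\item If $M_1$ is $\mu_1$-GDP and $M_2(\cdot,y)$ is $\mu_2$-GDP for each output $y$ of $M_1$, then their composition is $\sqrt{\mu_1^2+\mu_2^2}$-GDP.
\item For datasets differing in $r$ entries, a $\mu$-GDP mechanism satisfies the defining inequality with $r\mu$ in place of $\mu$.
\end{enumerate}
\end{thm}

We also use a standard conversion, with a convenient constant.

\begin{lemma}\label{lem:convert}
An $(\epsilon,0)$-DP mechanism is $3\epsilon$-GDP.
\end{lemma}

\subsection{The Private $m$ out of $n$ Bootstrap}

Let $X_1,X_2,\ldots$ be independent with distribution $G$, and let $\theta_0\in\R$ be the parameter of interest. An estimator $\theta(\cdot)$ is a measurable real function on finite samples that does not depend on their order. Functionals of the empirical distribution are the main example. For a known $a>0$ put
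\[
\tau_s=s^a,\qquad \hat\theta_n=\theta(X_1,\ldots,X_n),\qquad T_n=\tau_n(\hat\theta_n-\theta_0).
\]
A private bootstrap releases an estimate $\bar\theta_n$ and replications $\bar T^\star_1,\ldots,\bar T^\star_B$. It is {\it consistent} if
\begin{equation}\label{eq:consistent}
\sup_t\Big|P\big(\tau_n(\bar\theta_n-\theta_0)\le t\big)-\frac1B\sum_{b=1}^B\I\{\bar T_b^\star\le t\}\Big|\pto0 .
\end{equation}
For $\alpha\in(0,1/2)$, the empirical quantiles $q^\star_\alpha$ and $q^\star_{1-\alpha}$ of the replications define the interval
\[
C_{m,n}(\alpha)=\big[\bar\theta_n-q^\star_{1-\alpha}/\tau_n,\ \bar\theta_n-q^\star_\alpha/\tau_n\big].
\]

\citet{dette2025} apply the Gaussian mechanism to $\hat\theta_n$ and to the estimates from $B$ resamples of size $m$, drawn with replacement. Their Theorem 3.1 says that the replications are $\mu$-GDP in the limit $B\to\infty$ with $m$ and $n$ fixed, so that the total budget is $\sqrt2\mu$. Their Theorem 3.2 states \eqref{eq:consistent} for $a=1/2$ and fixed $\mu$. Besides conditions on $m$ and $B$, it assumes that $T_n$ has a continuous limit distribution, that the non-private $m$ out of $n$ bootstrap is consistent, and that $\Delta(\hat\theta_n)=O(1/n)$.

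\begin{rem}
The order of limits in this privacy statement matters. Under the recommended rule $m\approx n/B$, say $n=mB$, each resample is privatized with a parameter $\mu_B^\star\ge\mu\sqrt{B/2}$. Take the mean of data in $[0,1]$ and consider the event that some noisy resample mean exceeds $1/(2m)$. For the dataset $(0,\ldots,0)$ its probability is at most $B\Phi(-\mu_B^\star/2)\to0$. For $(1,0,\ldots,0)$ it is at least $1-e^{-1}-o(1)$, because $n$ draws are made in total. So no GDP guarantee with a fixed parameter holds in this joint limit. Our procedure allows $n=mB$ and is exactly private.
\end{rem}

\section{$m$ out of $n$ Bootstrap for Black-Box Estimators}\label{sec:main}

We first construct a private estimator $M_{n,j}$ in two steps. The second step is governed by an integer $j\ge2$, and we write $j=0$ if it is omitted. All blocks below are fixed sets of indices.

The first step uses blocks of many different sizes. Put
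\[
k=\lceil 9/\mu\rceil,\qquad N=n/k,\qquad L=\lfloor\sqrt{N/2}\rfloor,\qquad n_i=\lfloor N/(2i^2)\rfloor,\qquad\rho_i=e^{i/4}.
\]
Since $k\sum_in_i\le n$, we can choose $k$ blocks of size $n_i$ for each $i=1,\ldots,L$, all of them disjoint. Let $\hat\theta_{i1},\ldots,\hat\theta_{ik}$ be the corresponding estimates, and let $\ell(y)=\min\{|y|,1\}$. We draw a pilot estimate $c_n$ from the density on $[-N,N]$ that is proportional to
\begin{equation}\label{eq:pilot}
t\mapsto\exp\Big\{-\sum_{i=1}^L\frac1k\sum_{l=1}^k\ell\Big(\frac{\tau_N(\hat\theta_{il}-t)}{\rho_i}\Big)\Big\}.
\end{equation}
This is an exponential mechanism \citep{mcsherry2007}. The many small blocks exclude values far from $\theta_0$. They hardly affect the density near $\theta_0$, where the few large blocks determine the scale of the error.

The second step moves the pilot towards $\hat\theta_n$. Choose $K=K_n$ with $j^3\le K\le n$, form $K$ disjoint blocks of size $\lfloor n/K\rfloor$, and put
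\[
D=\lfloor K/j\rfloor,\qquad d=j^2\le D.
\]
For $S\subset\{1,\ldots,K\}$ with $|S|=D$, let $\hat\theta_{-S}$ be the estimate computed from the blocks outside $S$. For each $A\subset\{1,\ldots,K\}$ with $|A|=d$, define
\begin{equation}\label{eq:median}
\operatorname{med}_A=\text{lower median of }\big(\hat\theta_{-S}:\ S\supset A,\ |S|=D\big),
\end{equation}
and let $w_A$ be the projection of $\operatorname{med}_A$ onto $[c_n-j/\tau_n,\,c_n+j/\tau_n]$. These numbers are combined into
\begin{equation}\label{eq:agg}
\agg(w)=\frac1{d+1}\sum_{r=0}^d\ \min_{|A'|=r}\ \max_{A\supset A',\,|A|=d}w_A .
\end{equation}
The min--max construction is a variant of the monotonization and interleaving arguments of \citet{linder2025}; see also \citet{fang2022} and, for the deletion of whole blocks, \citet{steinke2025}. We apply it to the medians \eqref{eq:median}, and this makes it accurate without any control of the worst subsample.

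\begin{algorithm}[ht]
\begin{algorithmic}
\State {\bf Input:} Data $X_1,\ldots,X_n$, estimator $\theta(\cdot)$, exponent $a$, privacy parameter $\mu$, integers $j,K$
\State Draw $c_n$ according to \eqref{eq:pilot}
\If{$j=0$}
\State \Return $c_n$
\EndIf
\State Compute $\agg(w)$ from \eqref{eq:median} and \eqref{eq:agg}, and draw $Z\sim N(0,1)$
\State \Return $\agg(w)+3Z/(j\mu\tau_n)$
\end{algorithmic}
\caption{The private estimator $M_{n,j}$}\label{alg:estimator}
\end{algorithm}

Algorithm \ref{alg:bootstrap} estimates the distribution of this estimator by subsampling \citep{politis1994}. As in \citet{shoham2025}, the private estimator itself is evaluated on the subsamples. We take them disjoint, so that the privacy cost does not grow with $B$.

\begin{algorithm}[ht]
\begin{algorithmic}
\State {\bf Input:} Data $X_1,\ldots,X_n$, $\theta(\cdot)$, $a$, $\mu$, sequences $(j_n)$ and $(K_n)$, integers $m,B$ with $mB\le n$
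\State {\bf Output:} $\bar\theta_n$ and $\bar T_1^\star,\ldots,\bar T_B^\star$
\State Compute $\bar\theta_n=M_{n,j_n}(X_1,\ldots,X_n)$
\For{$b=1,\ldots,B$}
\State Compute $\bar\theta_b^\star=M_{m,j_m}(X_{(b-1)m+1},\ldots,X_{bm})$ with the same $\mu$ and fresh randomness
\State Compute $\bar T_b^\star=\tau_m(\bar\theta_b^\star-\bar\theta_n)$
\EndFor
\end{algorithmic}
\caption{Black-box GDP $m$ out of $n$ Bootstrap}\label{alg:bootstrap}
\end{algorithm}

\paragraph{Privacy Guarantee.}
The following statement needs no assumption on the estimator or the data.

\begin{thm}\label{thm:privacy}
For every estimator and all admissible values of the parameters, Algorithm \ref{alg:estimator} is $\mu$-GDP and Algorithm \ref{alg:bootstrap} is $\sqrt2\mu$-GDP.
\end{thm}

\paragraph{Consistency.}
We use the basic assumption of non-private subsampling:
\begin{itemize}
\item[(L)] $T_n$ converges in distribution. We denote the limiting distribution function by $J$.
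\end{itemize}
The limit need not be normal, centered or continuous, and it need not have any moments.

\begin{thm}\label{thm:consistency}
Assume {\rm(L)}, take $j_n=0$ for all $n$, and allow $\mu$ to depend on $n$. If $B\to\infty$ and $m\min\{\mu,1\}\to\infty$, then Algorithm \ref{alg:bootstrap} satisfies \eqref{eq:consistent}, and
\[
\bar\theta_n-\theta_0=O_P\big((n\min\{\mu,1\})^{-a}\big).
\]
\end{thm}

\begin{cor}\label{cor:coverage}
Under the assumptions of Theorem \ref{thm:consistency},
\[
\lim_{n\to\infty}P\big(\theta_0\in C_{m,n}(\alpha)\big)=1-2\alpha,
\]
and the length of $C_{m,n}(\alpha)$ is $O_P((n\min\{\mu,1\})^{-a})$.
\end{cor}

Suitable $m$ and $B$ exist whenever $n\mu\to\infty$. Section \ref{sec:endpoint} shows that the dependence on $n$ and $\mu$ is optimal in this generality.

\paragraph{Efficiency.}
From now on $\mu$ is fixed. Since the algorithm learns about $\hat\theta_n$ from slightly smaller samples, we need a link between nearby sample sizes:
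\begin{itemize}
\item[(C)] $T_{n'}-T_n\pto0$ for every sequence $n'\le n$ with $n'/n\to1$.
\end{itemize}
This is a weak form of the condition of \citet{anscombe1952}. It concerns the deletion of typical observations and does not bound the effect of the most influential one. For instance, it holds for the sample maximum in Section \ref{sec:endpoint}.

\begin{thm}\label{thm:equivalence}
Assume {\rm(L)} and {\rm(C)}. Fix $\mu>0$ and any sequence $K_n\to\infty$ with $K_n=o(n)$. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] There are mechanisms $M_n'$, possibly depending on $G$, with $\tau_n(M_n'-\hat\theta_n)\pto0$, that are $\mu'$-GDP for some fixed $\mu'$, or $(\epsilon,\delta_n)$-DP for some fixed $\epsilon$ and some $\delta_n\to0$.
\item[\rm(b)] There are statistics $f_n:\mathcal X^n\to\R$, possibly depending on $G$, with $\Delta(f_n)\to0$ and $f_n(X_1,\ldots,X_n)-T_n\pto0$.
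\item[\rm(c)] For every $\varepsilon>0$, Algorithm \ref{alg:estimator} satisfies
\[
\lim_{j\to\infty}\limsup_{n\to\infty}P\big(\tau_n|M_{n,j}-\hat\theta_n|>\varepsilon\big)=0 .
\]
\end{itemize}
\end{thm}

\begin{cor}\label{cor:efficient}
In the setting of Theorem \ref{thm:equivalence}, suppose that {\rm(a)} or {\rm(b)} holds and that $J$ is continuous. Then there is a sequence $j_n^\star\to\infty$ with the following property. If $j_n\to\infty$, $j_n\le j_n^\star$ and $m,B\to\infty$, then Algorithm \ref{alg:bootstrap} satisfies \eqref{eq:consistent},
\[
\bar\theta_n=\hat\theta_n+o_P(1/\tau_n)\qquad\text{and}\qquad P\big(\theta_0\in C_{m,n}(\alpha)\big)\to1-2\alpha .
\]
If the $\alpha$- and $(1-\alpha)$-quantiles of $J$ are unique, the endpoints of $C_{m,n}(\alpha)$ differ by $o_P(1/\tau_n)$ from those of the non-private interval
\[
\big[\hat\theta_n-J^{-1}(1-\alpha)/\tau_n,\ \hat\theta_n-J^{-1}(\alpha)/\tau_n\big].
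\]
\end{cor}

\begin{rem}
~
\begin{itemize}
\item[(1)] The implication from (a) to (b) is an instance of the known principle that privacy forces robustness \citep[see, for example,][]{georgiev2022}. The main assertion is that (b) implies (c).
\item[(2)] If a bound $\Delta(\hat\theta_n)=o(1/\tau_n)$ is known, as in \citet{dette2025}, the Gaussian mechanism can replace Algorithm \ref{alg:estimator} inside Algorithm \ref{alg:bootstrap}. Privacy remains exact, and by Lemma \ref{lem:subsampling} the conclusions of Corollary \ref{cor:efficient} hold without (C) and without a choice of $j_n$.
\end{itemize}
\end{rem}

\paragraph{Choice of $m$, $B$ and $j$.}
Any $m,B\to\infty$ with $mB\le n$ can be used, for example $m=B=\lfloor\sqrt n\rfloor$. With $j_n=0$ this gives one procedure for all problems with exponent $a$. The sequence $j_n^\star$, however, depends on the estimator and on $G$. We now show that such a dependence is necessary.

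A {\it black-box procedure} is a family of mechanisms $M_n^\theta$, indexed by estimators, such that $M_n^\theta(x)$ and $M_n^{\theta'}(x)$ have the same distribution whenever $\theta$ and $\theta'$ agree on all finite samples whose entries are taken from $x$. Repetitions are allowed, and the number of evaluations is not restricted.

\begin{thm}\label{thm:lower}
Let $\mathcal X=[0,1]$, let $G$ be uniform, and consider a black-box procedure that is $\mu$-GDP for all $n$ and all estimators. Then there are a functional $\theta(\cdot)$ of the empirical distribution and a number $\theta_0$ such that
\begin{equation}\label{eq:linear}
\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\Big(X_i-\frac12\Big)+o_P(1),
\end{equation}
but $\sqrt n(M_n^\theta-\hat\theta_n)$ does not converge to zero in probability.
\end{thm}

\paragraph{Computational time.}
For $j_n=0$, each observation enters at most two evaluations of the estimator in Algorithm \ref{alg:bootstrap}. The density \eqref{eq:pilot} is piecewise exponential and can be sampled directly. The second step needs $\binom KD\le(ej)^{K/j}$ evaluations. For $K=\lfloor\log_2n\rfloor$ and $j\to\infty$ this is $n^{o(1)}$, and the remaining operations take polynomial time.

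\section{Examples}\label{sec:examples}

The next lemma gives two ways to verify the conditions of Theorem \ref{thm:equivalence}. The first replaces the worst case sensitivity by the jackknife on the observed sample.

\begin{lemma}\label{lem:criteria}
Assume {\rm(L)}.
\begin{enumerate}
\item Let $\hat\theta_{n,-i}$ be the estimate computed without $X_i$. If {\rm(C)} holds and $\max_{i\le n}\tau_n|\hat\theta_{n,-i}-\hat\theta_n|\pto0$, then {\rm(b)} holds.
\item Suppose that for every $\varepsilon>0$ there are $r\ge1$ and measurable maps $\psi_n:\mathcal X\to\R^r$ and $h:\R^r\to\R$ such that $W_n=\sum_{i\le n}\psi_n(X_i)$ satisfies the following conditions:
\begin{itemize}
\item $W_n$ converges in distribution to a vector $W$ at which $h$ is almost surely continuous;
\item $\max_{i\le n}\|\psi_n(X_i)\|\pto0$, and $W_{n'}-W_n\pto0$ whenever $n'\le n$ and $n'/n\to1$;
\item $\limsup_nP(|T_n-h(W_n)|>\varepsilon)\le\varepsilon$.
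\end{itemize}
Then {\rm(C)} and {\rm(b)} hold.
\end{enumerate}
\end{lemma}

\subsection{Asymptotically linear estimators and U-statistics}

If $\psi$ is centered and square integrable, then $\psi_n=\psi/\sqrt n$ satisfies the first two conditions in part 2 for every continuous $h$. Thus Corollary \ref{cor:efficient} applies to every asymptotically linear estimator with finite positive asymptotic variance. The influence function may be unbounded, and no condition on the bias or on higher moments is needed. Under their usual regularity conditions, this includes least squares, quantile regression and unregularized logistic regression.

Next, let $\hat\theta_n$ be a U-statistic of order two with mean $\theta_0$ and a non-constant, degenerate, square integrable kernel, and take $a=1$. Let $\lambda_l$ and $\psi^{(l)}$ be the eigenvalues and orthonormal eigenfunctions of the centered kernel. Take $\psi=(\psi^{(1)},\ldots,\psi^{(r)})$ and $h(y)=\sum_{l\le r}\lambda_l(y_l^2-1)$. Up to $o_P(1)$, the difference $T_n-h(W_n)$ is a centered variable with variance at most $4\sum_{l>r}\lambda_l^2$. Hence the lemma applies again.

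\subsection{Cube root estimators}

Let $\hat\theta_n$ maximize $\sum_i\zeta(X_i,\cdot)$ for a bounded function $\zeta$, as for Chernoff's mode estimator, and take $a=1/3$. Put
\[
Z_n(t)=n^{-1/3}\sum_{i=1}^n\big\{\zeta(X_i,\theta_0+tn^{-1/3})-\zeta(X_i,\theta_0)\big\}.
\]
Suppose that $T_n$ is tight and that $Z_n$ converges weakly, uniformly on compact sets, to a continuous Gaussian process with non-degenerate increments and a unique maximizer, tending to $-\infty$ as $|t|\to\infty$. \citet{kim1990} give sufficient conditions for this.

Let $W_n$ collect the values of $Z_n$ on a finite grid, and let $h$ select the maximizing grid point. For a sufficiently wide and fine grid, the first and third conditions in part 2 hold, and the summands are $O(n^{-1/3})$. With $\kappa=(n/n')^{1/3}\to1$, the variable $Z_{n'}(t)/\kappa$ consists of the first $n'$ terms of $Z_n(\kappa t)=Z_n(t)+o_P(1)$. The other $o(n)$ terms of this convergent sum of i.i.d.\ variables add up to $o_P(1)$. So $W_{n'}-W_n\pto0$, and the private estimator of Corollary \ref{cor:efficient} has the same limit as $\hat\theta_n$.

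\subsection{Endpoint of a distribution}\label{sec:endpoint}

Let $X_i=-V_i^a$ with $V_i$ uniform on $[0,1]$, and estimate the endpoint $\theta_0=0$ by the sample maximum. Then $T_n=-(n\min_iV_i)^a$, so (L) holds. Condition (C) holds since $P(\hat\theta_{n'}\ne\hat\theta_n)=1-n'/n$.

Here (b) fails. Obtain $X'$ from $X=(X_1,\ldots,X_n)$ by redrawing every $V_i\le1/n$ uniformly from $(1/n,1]$. The law of $X'$ has density at most $4$ with respect to that of $X$, and the two samples differ in $O_P(1)$ entries. So (b) would give $T_n(X)=T_n(X')+o_P(1)\le-1+o_P(1)$, which is false. Therefore no private estimator as in (a) exists. Corollary \ref{cor:coverage} nevertheless provides intervals with asymptotically exact coverage at the non-private rate.

The same example shows that the order $(n\mu)^{-a}$ is optimal. Let $G^{(p)}$ be the mixture of $G$ and the law of $p^a(1-V_1^a)$, with weights $1-p$ and $p$. Its endpoint is $p^a$, and it has mass at least $(t/2)^{1/a}$ within distance $t\le1$ of this point. Hence the maximum has error $O_P(n^{-a})$ uniformly in $p$. Now take $p=1/(n\mu)\le1$. Samples from $G$ and $G^{(p)}$ can be coupled to differ in $1/\mu$ entries on average. Each entry changes the output law of a $\mu$-GDP mechanism by at most $2\Phi(\mu/2)-1\le0.4\mu$ in total variation. Under one of the two distributions, the error is therefore at least $(n\mu)^{-a}/2$ with probability at least $0.3$.

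\begin{thebibliography}{99}
\bibitem[Anscombe(1952)]{anscombe1952} F.~J. Anscombe. Large-sample theory of sequential estimation. {\it Proc. Cambridge Philos. Soc.}, 48:600--607, 1952.
\bibitem[Chadha et~al.(2024)]{chadha2024} K.~Chadha, J.~Duchi and R.~Kuditipudi. Resampling methods for private statistical inference. arXiv:2402.07131, 2024.
\bibitem[Chen et~al.(2026)]{chen2026} Y.-W. Chen, Y.~H. Cho and J.~Awan. Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389, 2026.
\bibitem[Dette and Graw(2025)]{dette2025} H.~Dette and C.~Graw. Gaussian differential private bootstrap by subsampling. arXiv:2505.01197, 2025.
\bibitem[Dong et~al.(2022)]{dong2022} J.~Dong, A.~Roth and W.~J. Su. Gaussian differential privacy. {\it J. R. Stat. Soc. Ser. B}, 84:3--37, 2022.
\bibitem[Dwork et~al.(2006)]{dwork2006} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In {\it TCC}, 2006.
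\bibitem[Fang et~al.(2022)]{fang2022} J.~Fang, W.~Dong and K.~Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In {\it CCS}, 2022.
\bibitem[Freedman(1975)]{freedman1975} D.~A. Freedman. On tail probabilities for martingales. {\it Ann. Probab.}, 3:100--118, 1975.
\bibitem[Georgiev and Hopkins(2022)]{georgiev2022} K.~Georgiev and S.~B. Hopkins. Privacy induces robustness: Information-computation gaps and sparse mean estimation. In {\it NeurIPS}, 2022.
\bibitem[Kim and Pollard(1990)]{kim1990} J.~Kim and D.~Pollard. Cube root asymptotics. {\it Ann. Statist.}, 18:191--219, 1990.
\bibitem[Linder et~al.(2025)]{linder2025} E.~Linder, S.~Raskhodnikova, A.~Smith and T.~Steinke. Privately evaluating untrusted black-box functions. In {\it STOC}, 2025.
\bibitem[McSherry and Talwar(2007)]{mcsherry2007} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In {\it FOCS}, 2007.
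\bibitem[Nissim et~al.(2007)]{nissim2007} K.~Nissim, S.~Raskhodnikova and A.~Smith. Smooth sensitivity and sampling in private data analysis. In {\it STOC}, 2007.
\bibitem[Pandey et~al.(2026)]{pandey2026} S.~Pandey, P.~Sarkar, P.-L. Loh and D.~Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460, 2026.
\bibitem[Politis and Romano(1994)]{politis1994} D.~N. Politis and J.~P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. {\it Ann. Statist.}, 22:2031--2050, 1994.
\bibitem[Shoham et~al.(2025)]{shoham2025} T.~Shoham, M.~Shenfeld, N.~Velner-Harris and K.~Ligett. Differentially private nonparametric confidence intervals under minimal distributional assumptions. arXiv:2511.01303, 2025.
\bibitem[Smith(2011)]{smith2011} A.~Smith. Privacy-preserving statistical estimation with optimal convergence rates. In {\it STOC}, 2011.
\bibitem[Soloff et~al.(2024)]{soloff2024} J.~A. Soloff, R.~F. Barber and R.~Willett. Bagging provides assumption-free stability. {\it J. Mach. Learn. Res.}, 25, 2024.
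\bibitem[Steinke and Steinke(2025)]{steinke2025} G.~F. Steinke and T.~Steinke. Privately estimating black-box statistics. arXiv preprint, 2025.
\bibitem[Wang et~al.(2025)]{wang2025} Z.~Wang, G.~Cheng and J.~Awan. Differentially private bootstrap: New privacy analysis and inference strategies. {\it J. Mach. Learn. Res.}, 26(257):1--57, 2025.
\end{thebibliography}

\section*{Appendix}
\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:privacy}}

\begin{proof}[Proof of Lemma \ref{lem:convert}]
Under $(\epsilon,0)$-DP, the type II error as a function of the level is bounded below by the polygon through $(0,1)$, $(u,u)$ and $(1,0)$, where $u=1/(1+e^\epsilon)$. The function $G_\nu$ is convex and decreasing, has the same endpoints, and has the fixed point $\Phi(-\nu/2)$. So it lies below the polygon if $\Phi(-\nu/2)\le u$, that is, if $\log\{\Phi(\nu/2)/\Phi(-\nu/2)\}\ge\epsilon$. For $y\ge0$, the derivative of $\log\{\Phi(y)/\Phi(-y)\}$ is at least $\varphi(y)/\Phi(-y)\ge2\varphi(0)>2/3$. Hence $\nu=3\epsilon$ suffices.
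\end{proof}

\begin{lemma}\label{lem:agg}
Fix $K\ge d$ disjoint blocks. For $|A|=d$, let $w_A$ be a statistic that depends only on the blocks outside $A$. Suppose that all $w_A$ take values in one fixed interval of length $\lambda$. Then $\agg(w)$ lies between $\min_Aw_A$ and $\max_Aw_A$, and its sensitivity is at most $\lambda/(d+1)$.
\end{lemma}

\begin{proof}
Let $v_r$ be the $r$-th summand in \eqref{eq:agg}. It equals one of the $w_A$, which gives the first claim. Let $x,x'$ differ only in block $i$, let $r<d$, and let $A'$ attain the minimum in $v_r(x)$. Choose $A''\supset A'\cup\{i\}$ with $|A''|=r+1$. Every $A\supset A''$ satisfies $w_A(x')=w_A(x)\le v_r(x)$, so $v_{r+1}(x')\le v_r(x)$. Consequently
\[
\sum_{r=0}^dv_r(x')-\sum_{r=0}^dv_r(x)\le v_0(x')-v_d(x)\le\lambda .
\]
The same holds with $x$ and $x'$ exchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:privacy}]
One entry affects at most one $\hat\theta_{il}$, so it changes the exponent in \eqref{eq:pilot} by at most $1/k$. The normalized density changes by a factor of at most $e^{2/k}$. By Lemma \ref{lem:convert}, $c_n$ is $(2\mu/3)$-GDP. For a fixed value of $c_n$, Lemma \ref{lem:agg} bounds the sensitivity of $\agg(w)$ by $2/(j\tau_n)$, so the second step is also $(2\mu/3)$-GDP. By Theorem \ref{thm:gdp}, $M_{n,j}$ is $\mu$-GDP.

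For fixed data, $\bar\theta_1^\star,\ldots,\bar\theta_B^\star$ are independent, and one entry affects the law of at most one of them. Thus this vector is $\mu$-GDP. Composition with $\bar\theta_n$ and post-processing complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:consistency} and Corollary \ref{cor:coverage}}

We begin with the limit distribution of the pilot.

\begin{lemma}\label{lem:pilot}
Assume {\rm(L)}. There are a constant $C$ and distributions $Q_1,Q_2,\ldots$ with densities bounded by $C(1+|u|)^{-2}$ such that the following holds. Along any sequence of pairs $(n,k)$ with $N=n/k\to\infty$, the total variation distance between $Q_k$ and the law of $\tau_N(c_n-\theta_0)$ tends to zero.
\end{lemma}

\begin{proof}
The variables $Y_{il}=\tau_N(\hat\theta_{il}-\theta_0)$ are independent, and $Y_{il}$ is distributed as $(N/n_i)^aT_{n_i}$. Note that $N/n_i\le4i^2$. Given the data, $\tau_N(c_n-\theta_0)$ has a density proportional to $e^{-U(u)}$ on $I_N=\tau_N([-N,N]-\theta_0)$, where
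\[
U(u)=\sum_{i=1}^L\frac1k\sum_{l=1}^k\Big\{\ell\Big(\frac{Y_{il}-u}{\rho_i}\Big)-\ell\Big(\frac{Y_{il}}{\rho_i}\Big)\Big\}.
\]
For large $N$ we have $[-1,1]\subset I_N\subset[-\rho_L,\rho_L]$, and every fixed $u$ eventually lies in $I_N$.

Let $T_\infty\sim J$. Define $U^\infty$ in the same way as $U$, with $L=\infty$ and with independent variables $Y_{il}^\infty$ distributed as $(2i^2)^aT_\infty$. In both sums the $i$-th term is at most $|u|/\rho_i$ in absolute value, so
\begin{equation}\label{eq:lipschitz}
|U(u)|\le4|u|,\qquad|U^\infty(u)|\le4|u| .
\end{equation}

We next bound the tails. By tightness,
\[
\gamma_i=\sup_{1\le s\le\infty}\E\,\ell\big((4i^2)^aT_s/\rho_i\big)\to0\qquad(i\to\infty).
\]
The variables $\bar\ell_i=k^{-1}\sum_l\ell(Y_{il}/\rho_i)\in[0,1]$ are independent with $\E\bar\ell_i\le\gamma_i$. Hence $\E e^{2\bar\ell_i}\le1+7\gamma_i$. Let $u\in I_N$ with $|u|\ge1$, and put $r=\lfloor4\log|u|\rfloor\le L$. For $i\le r$ we have $\ell(u/\rho_i)=1$, and the subadditivity of $\ell$ shows that the $i$-th term of $U(u)$ is at least $1-2\bar\ell_i$. The other terms add up to at least $-\sum_{i>r}|u|/\rho_i\ge-5$. Therefore
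\[
\E e^{-U(u)}\le\exp\Big\{5-r+7\sum_{i\le r}\gamma_i\Big\}\le C_1e^{-r/2}.
\]
The same argument applies to $U^\infty$. Together with \eqref{eq:lipschitz}, this gives
\begin{equation}\label{eq:envelope}
\E e^{-U(u)}\I\{u\in I_N\}+\E e^{-U^\infty(u)}\le C_2(1+|u|)^{-2}
\end{equation}
for all $u$ and all large $N$, where $C_2$ does not depend on $k$ or $N$. By \eqref{eq:lipschitz}, both normalizing integrals are at least $2e^{-4}$. Let $Q_k$ have the density $u\mapsto\E[e^{-U^\infty(u)}/\int e^{-U^\infty}]$. It satisfies the asserted bound.

Finally, couple $Y_{il}$ and $Y_{il}^\infty$ through their quantile functions, independently over $(i,l)$. For fixed $i$, assumption (L) gives $\E\ell(Y_{i1}-Y_{i1}^\infty)\to0$ as $N\to\infty$. The expected absolute difference of the $i$-th terms of $U(u)$ and $U^\infty(u)$ is at most twice this quantity, and also at most $2|u|/\rho_i$. Hence $\E|U(u)-U^\infty(u)|\to0$ for each $u$, whatever the values of $k$. By \eqref{eq:lipschitz}, \eqref{eq:envelope} and dominated convergence,
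\[
\E\int\big|e^{-U(u)}\I\{u\in I_N\}-e^{-U^\infty(u)}\big|\,du\to0 .
\]
Since the normalizing integrals are bounded away from zero, the same holds for the normalized densities.
\end{proof}

The next lemma is the usual subsampling argument, with a limit that may vary with $n$.

\begin{lemma}\label{lem:subsampling}
Consider Algorithm \ref{alg:bootstrap} with arbitrary randomized estimators in place of $M_{n,j_n}$ and $M_{m,j_m}$, and let $B\to\infty$. Let $s_n>0$, and let $(H_n)$ be a tight, uniformly equicontinuous sequence of distribution functions. Suppose that the distribution functions of
\[
\xi_0=\tau_n(\bar\theta_n-\theta_0)/s_n\qquad\text{and}\qquad\xi_b=\tau_m(\bar\theta_b^\star-\theta_0)/s_n\quad(b\ge1)
\]
are within $o(1)$ of $H_n$ in the supremum norm. Then \eqref{eq:consistent} holds, $H_n(q^\star_u/s_n)\pto u$ for every $u\in(0,1)$, and $P(\theta_0\in C_{m,n}(\alpha))\to1-2\alpha$.
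\end{lemma}

\begin{proof}
The variables $\xi_1,\ldots,\xi_B$ are i.i.d. By the Dvoretzky--Kiefer--Wolfowitz inequality, their empirical distribution function is uniformly within $o_P(1)$ of $H_n$. Moreover, $\bar T_b^\star/s_n=\xi_b-(m/n)^a\xi_0$, and the common shift is $o_P(1)$ because $m/n\le1/B$. By equicontinuity, the empirical distribution function of the $\bar T_b^\star/s_n$ is also uniformly within $o_P(1)$ of $H_n$. This proves the first two claims.

The interval covers $\theta_0$ if and only if $q_\alpha^\star/s_n\le\xi_0\le q_{1-\alpha}^\star/s_n$. This event implies
\[
H_n(q_\alpha^\star/s_n)\le H_n(\xi_0)\le H_n(q_{1-\alpha}^\star/s_n),
\]
and it is implied by the corresponding strict inequalities. As $H_n(\xi_0)$ is asymptotically uniform on $[0,1]$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency} and Corollary \ref{cor:coverage}]
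We have $k\le10/\min\{\mu,1\}$, so $m/k\to\infty$ and $n/k\to\infty$. Apply Lemma \ref{lem:pilot} to both sample sizes. Then Lemma \ref{lem:subsampling} applies with $s_n=k^a$ and with $H_n$ the distribution function of $Q_k$. By tightness, $\xi_0$, $q_\alpha^\star/s_n$ and $q^\star_{1-\alpha}/s_n$ are $O_P(1)$. Thus the estimation error and the length of the interval are $O_P((k/n)^a)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equivalence} and Corollary \ref{cor:efficient}}

For $R\ge1$, write $[y]_R$ for the projection of $y$ onto $[-R,R]$. Condition (C) is equivalent to
\[
\omega(\eta):=\limsup_{n\to\infty}\ \max_{(1-\eta)n\le n'\le n}\E\,\ell(T_{n'}-T_n)\to0\qquad(\eta\to0).
\]
By a diagonal argument, (b) follows once we find, for each $\varepsilon>0$, statistics $f_n$ with
\begin{equation}\label{eq:bweak}
\limsup_n\Delta(f_n)\le\varepsilon,\qquad\limsup_nP(|f_n-T_n|>\varepsilon)\le\varepsilon .
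\end{equation}

For $f:\mathcal X^q\to[-R,R]$ and a sample $x$ of size at least $q$, let $g(x)$ be the average of $f$ over all ordered $q$-tuples of entries of $x$ with distinct indices. We call $g$ the {\it bagged version} of $f$. For $p\ge q$, exchangeability and the symmetry of $T_p$ give
\begin{equation}\label{eq:bagging}
\E\big|g(X_1,\ldots,X_p)-[T_p]_R\big|\le\E\big|f(X_1,\ldots,X_q)-[T_q]_R\big|+2R\,\E\ell(T_q-T_p).
\end{equation}

The following lemma passes from stability under the change of one observation to stability under the deletion of many. The variance bound in its proof is the stability inequality for bagging of \citet{soloff2024}.

\begin{lemma}\label{lem:deletion}
Let $g$ be the bagged version of $f:\mathcal X^q\to[-R,R]$, where $\Delta(f)\le\beta$ with $\beta>0$. Let $p-h>q$ and $v=hR^2/(p-h-q)$. Then, for every $t>0$,
\[
P\big(|g(X_1,\ldots,X_p)-g(X_1,\ldots,X_{p-h})|\ge t\big)\le2\Big(\frac{ev}{\beta t}\Big)^{t/\beta}.
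\]
\end{lemma}

\begin{proof}
Averaging over permutations leaves $g$ unchanged and does not increase the sensitivity, so we may assume that $f$ is symmetric. Fix a sample $x$ of size $s>q$, and put $\delta_i=g(x_{-i})-g(x)$, where $x_{-i}$ omits entry $i$. Let $Q$ be a uniform $q$-subset of the indices. If $i\in Q$, replace $i$ by a uniform index outside $Q$. The resulting set is uniform among the $q$-subsets avoiding $i$, which shows that $|\delta_i|\le\beta$.

Put $\chi_i=\I\{i\notin Q\}$ and $u=\E\chi_i=(s-q)/s$. Then $u\delta_i=\operatorname{Cov}(f(x_Q),\chi_i)$. Since $\sum_i\chi_i$ is constant, $\sum_i\delta_i=0$, and therefore
\[
\operatorname{Var}\Big(\sum_i\delta_i\chi_i\Big)=\frac{s\,u(1-u)}{s-1}\sum_i\delta_i^2\le u\sum_i\delta_i^2 .
\]
By the Cauchy--Schwarz inequality,
\[
u\sum_i\delta_i^2=\operatorname{Cov}\Big(f(x_Q),\sum_i\delta_i\chi_i\Big)\le R\Big(u\sum_i\delta_i^2\Big)^{1/2}.
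\]
Hence $s^{-1}\sum_i\delta_i^2\le R^2/(s-q)$.

Now delete $h$ uniformly chosen entries, one after the other, from a fixed sample of size $p$. The successive values of $g$ form a martingale whose increments are bounded by $\beta$ and whose conditional variances add up to at most $v$. By Theorem 1.6 of \citet{freedman1975}, a martingale starting at zero, with increments bounded by $1$ and total conditional variance at most $z$, reaches a level $y>0$ with probability at most $e^y\{z/(y+z)\}^{y+z}\le(ez/y)^y$. Apply this to both signs, with $y=t/\beta$ and $z=v/\beta^2$. For i.i.d.\ data, deleting random entries gives the same distribution as deleting the last $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equivalence}]
{\it (a) implies (b).} Fix $R\ge1$ and an integer $d$. There are numbers $0<u_0<\cdots<u_d<1$ such that, for large $n$, all neighbors $x,x'$ and all events $E$,
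\[
P(M_n'(x)\in E)\ge u_{r+1}\quad\text{implies}\quad P(M_n'(x')\in E)\ge u_r .
\]
Under $\mu'$-GDP take $u_r=\Phi(r\mu')$. Under $(\epsilon,\delta_n)$-DP take $u_r=(2e^\epsilon)^{r-d}/2$, which works once $\delta_n\le u_0$.

Let $z_r(x)$ be the lower $u_r$-quantile of $[\tau_n(M_n'(x)-\theta_0)]_R$. Then $z_r(x')\le z_{r+1}(x)$ for $r<d$. Telescoping as in Lemma \ref{lem:agg}, we see that $f_n=(d+1)^{-1}\sum_rz_r$ has sensitivity at most $2R/(d+1)$. By (a), for each $t>0$ the conditional probability of $\tau_n|M_n'-\hat\theta_n|>t$ given the data tends to zero in probability. Hence $z_r-[T_n]_R\pto0$ for each $r$. Choosing first $R$ and then $d$ large gives \eqref{eq:bweak}.

\smallskip
{\it (b) implies (c).} Fix $j\ge2$, $\varepsilon>0$, $R\ge1$ and $\eta\in(0,1)$. Each $\hat\theta_{-S}$ uses $p=(K-D)\lfloor n/K\rfloor$ observations, and $p/n\to1-1/j$. Let $q=\lceil(1-\eta)p\rceil$, and let $g$ be the bagged version of $[f_q]_R$, with $f_q$ from (b). Write $g_S$ for the value of $g$ on the blocks outside $S$. For large $n$ this is defined whenever $|S|\le D+d$. Put
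\[
T_S=\tau_p(\hat\theta_{-S}-\theta_0),\qquad T'=\tau_p(\hat\theta_n-\theta_0)=(p/n)^aT_n .
\]

Let $S$ be a uniform $D$-subset of $\{1,\ldots,K\}$, independent of the data. For $|A|=d$, obtain $S_A$ from $S\cup A$ by removing $|A\setminus S|$ uniformly chosen elements of $S\setminus A$. By symmetry, $S_A$ has the conditional law of $S$ given $S\supset A$. The probability of this condition is
\[
\pi_n=\prod_{i=0}^{d-1}\frac{D-i}{K-i}\to j^{-d}.
\]
Let $P^\star$ denote probability conditional on the data. Suppose that $\tau_p|\operatorname{med}_A-\hat\theta_n|>4\varepsilon$ for some $A$. By the definition of the median, $P^\star(|T_{S_A}-T'|>4\varepsilon)\ge1/2$. Passing from $T_{S_A}$ to $T'$ through $g_{S_A}$, $g_S$ and $T_S$, we obtain
\[
\frac12\le\Big(\frac1{\pi_n}+1\Big)P^\star(|T_S-g_S|>\varepsilon)+\sum_{|A'|=d}P^\star(|g_{S_{A'}}-g_S|>\varepsilon)+P^\star(|T_S-T'|>\varepsilon).
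\]
The right side does not depend on $A$. Markov's inequality therefore yields
\begin{equation}\label{eq:master}
\begin{split}
\frac12P\Big(\max_A\tau_p|\operatorname{med}_A-\hat\theta_n|>4\varepsilon\Big)
&\le\Big(\frac1{\pi_n}+1\Big)P\big(|T_p-g(X_1,\ldots,X_p)|>\varepsilon\big)\\
&\quad+\sum_{|A|=d}P(|g_{S_A}-g_S|>\varepsilon)+P(|T_p-T'|>\varepsilon).
\end{split}
\end{equation}

Consider the sum first. The sample defining $g_{S\cup A}$ arises from each of the samples defining $g_S$ and $g_{S_A}$ by deleting $h\le dn/K$ observations, at positions that are independent of the data. We apply Lemma \ref{lem:deletion} with $t=\varepsilon/2$ and $\beta=\varepsilon/(2d+2)$. This choice of $\beta$ is valid for large $n$, since $\Delta(f_q)\to0$. As $(p-q)/n\to\eta(1-1/j)>0$, we have $v=O(1/K)$. Thus each summand is $O(K^{-d-1})$, uniformly in $A$. There are at most $K^d$ summands, so the sum tends to zero.

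By \eqref{eq:bagging} and (b), the upper limit of the first term on the right of \eqref{eq:master} is at most
\[
(j^d+1)\Big\{\sup_sP(|T_s|>R)+\frac{2R\,\omega(\eta)}{\varepsilon}\Big\}.
\]
The algorithm does not involve $\eta$ or $R$. We may therefore let $\eta\to0$ and then $R\to\infty$, with $j$ fixed, and conclude that
\[
\limsup_nP\Big(\max_A\tau_p|\operatorname{med}_A-\hat\theta_n|>4\varepsilon\Big)\le2\limsup_nP\big(|T_p-(p/n)^aT_n|>\varepsilon\big).
\]
By (C) and tightness, the right side tends to zero as $j\to\infty$. Note also that $\lim_n\tau_n/\tau_p\le2^a$.

If $\tau_n|c_n-\hat\theta_n|\le j$, then $\hat\theta_n$ lies in the interval onto which the medians are projected, so $|w_A-\hat\theta_n|\le|\operatorname{med}_A-\hat\theta_n|$. On this event, Lemma \ref{lem:agg} gives
\[
\tau_n|M_{n,j}-\hat\theta_n|\le\max_A\tau_n|\operatorname{med}_A-\hat\theta_n|+\frac{3|Z|}{j\mu}.
\]
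The pilot does not depend on $j$, and $\tau_n(c_n-\hat\theta_n)=O_P(1)$ by Lemma \ref{lem:pilot} and (L). This proves (c).

\smallskip
{\it (c) implies (a).} Put $e(j,n)=\E\ell(\tau_n(M_{n,j}-\hat\theta_n))$ and $e(j)=\limsup_ne(j,n)$. By (c), $e(j)\to0$. Choose $j_n^\star\to\infty$ so slowly that $(j_n^\star)^3\le K_n$ and
\[
\max_{2\le j\le j_n^\star}\{e(j,n)-e(j)\}\le o(1).
\]
Then $e(j_n,n)\to0$ whenever $j_n\to\infty$ and $j_n\le j_n^\star$. By Theorem \ref{thm:privacy}, the mechanisms $M_{n,j_n}$ satisfy (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:efficient}]
Take $j_n^\star$ as above. Then $\tau_n(M_{n,j_n}-\hat\theta_n)\pto0$, so $\tau_n(M_{n,j_n}-\theta_0)$ converges in distribution to $J$. Lemma \ref{lem:subsampling} applies with $s_n=1$ and $H_n=J$. If the $u$-quantile of $J$ is unique, then $J(q_u^\star)\pto u$ implies $q_u^\star\pto J^{-1}(u)$, which gives the statement on the endpoints.
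\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Suppose, to the contrary, that $\sqrt n(M_n^\theta-\hat\theta_n)\pto0$ for every functional satisfying \eqref{eq:linear}. Put $\lambda_i=4^i$ and $p_0=1$, and let $\theta^{(0)}$ be the sample mean. We choose integers $s_i$ inductively and define
\[
p_i=\lambda_i/s_i,\qquad\theta^{(i)}(x)=\theta^{(i-1)}(x)+s_i^{-1/2}\,\I\{\min x\le p_i\}.
\]
Each $\theta^{(i)}$ satisfies \eqref{eq:linear}, because its indicators equal one with probability tending to one.

Given $\theta^{(i-1)}$, let $X'$ be a sample of size $n$ from the uniform distribution on $(\lambda_i/n,1]$. Its density with respect to $G^n$ is bounded by $(1-\lambda_i/n)^{-n}\to e^{\lambda_i}$. Hence our supposition gives
\[
\beta_n(X'):=P\Big(\sqrt n\,\big|M_n^{\theta^{(i-1)}}(X')-\theta^{(i-1)}(X')\big|>\tfrac14\ \Big|\ X'\Big)\pto0 .
\]
Choose $s_i\ge(16\lambda_i)^2$ so large that $p_i<p_{i-1}$ and $P(\beta_{s_i}(X')>\Phi(-4\lambda_i\mu))\le1/8$.

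Let $\theta=\lim_i\theta^{(i)}$ and $\theta_0=1/2+\sum_is_i^{-1/2}$. The expected absolute value of the remainder in \eqref{eq:linear} is at most
\[
\sum_{i\ge1}\sqrt{n/s_i}\;e^{-\lambda_in/s_i}.
\]
Each term tends to zero as $n\to\infty$ and is bounded by $\lambda_i^{-1/2}=2^{-i}$. So $\theta$ satisfies \eqref{eq:linear}.

Now take $n=s_i$ and $X\sim G^n$, and obtain $X'$ by redrawing all entries in $[0,p_i]$ uniformly from $(p_i,1]$. The number of redrawn entries is zero with probability at most $e^{-4}<1/8$, and it exceeds $4\lambda_i$ with probability at most $1/4$. With probability at least $1/2$, it therefore lies in $[1,4\lambda_i]$ and $\beta_n(X')\le\Phi(-4\lambda_i\mu)$. Condition on a pair $(X,X')$ with these properties.

The estimators $\theta$ and $\theta^{(i-1)}$ agree on all samples taken from $X'$. The black-box property and part 4 of Theorem \ref{thm:gdp} show that, with conditional probability at least $1/2$,
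\[
\sqrt n\,\big|M_n^\theta(X)-\theta^{(i-1)}(X')\big|\le\tfrac14 .
\]
On the other hand, $\min X\le p_i$, so the first $i$ indicators equal one at $X$. This gives
\[
\sqrt n\,\big(\theta(X)-\theta^{(i-1)}(X')\big)\ge1-\frac{4\lambda_i}{\sqrt n}\ge\frac34 .
\]
Thus $P(\sqrt n|M_n^\theta-\hat\theta_n|\ge1/2)\ge1/4$ for every $n=s_i$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:criteria}}

For part 1, fix $R\ge1$, $\eta\in(0,1)$ and an integer $d$. Let $q=\lceil(1-\eta)n\rceil$, and let $g$ be the bagged version of $[T_q]_R$. For a sample of size $q+1$, consider the difference between the largest and the smallest value of $[T_q]_R$ on its subsamples of size $q$. Let $\Gamma(y)$ be the average of this difference over all subsamples of size $q+1$ of a sample $y$. By assumption and bounded convergence, $\E\Gamma(X)\to0$ for $X=(X_1,\ldots,X_n)$.

The coupling in the proof of Lemma \ref{lem:deletion} takes place inside a uniform $(q+1)$-subset, namely $Q$ together with a uniform index outside $Q$. Hence $|g(y_{-i})-g(y)|\le\Gamma(y)$ for all $i$. If $y$ arises from $X$ by deleting at most $d$ entries, then
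\[
\Gamma(y)\le\binom n{q+1}\binom{n-d}{q+1}^{-1}\Gamma(X)=(\eta^{-d}+o(1))\,\Gamma(X).
\]
Thus all leave-$d$-out values of $g$ are uniformly within $o_P(1)$ of $g(X)$. Apply Lemma \ref{lem:agg} to these values, with blocks of size one. This gives a statistic $f_n=g(X)+o_P(1)$ with $\Delta(f_n)\le2R/(d+1)$. By \eqref{eq:bagging}, $\limsup_n\E|g(X)-[T_n]_R|\le2R\,\omega(\eta)$. Choosing $R$ large, and then $\eta$ small and $d$ large, proves \eqref{eq:bweak}.

For part 2, fix $\varepsilon>0$ and choose a bounded Lipschitz function $\tilde h$ with $P(|h(W)-\tilde h(W)|\ge\varepsilon)\le\varepsilon$. By the continuous mapping theorem,
\[
\limsup_nP\big(|T_n-\tilde h(W_n)|>2\varepsilon\big)\le2\varepsilon .
\]
Since $\tilde h(W_{n'})-\tilde h(W_n)\pto0$ and $\varepsilon$ is arbitrary, (C) follows. For $\delta>0$, the statistic
\[
f_n(x)=\tilde h\Big(\sum_{i=1}^n\psi_n(x_i)\,\I\{\|\psi_n(x_i)\|\le\delta\}\Big)
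\]
has sensitivity at most $2\delta$ times the Lipschitz constant of $\tilde h$. It equals $\tilde h(W_n)$ with probability tending to one. For small $\delta$ this gives \eqref{eq:bweak} with $2\varepsilon$ in place of $\varepsilon$, and (b) follows. \qed

\end{document}
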